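\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\EE}{\mathbb E}
\newcommand{\inh}{\mathrm{inh}}

\begin{document}
\title{Maximal stable gain in the mean-field limit of neuronal networks with correlated weights and delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mean-field limit of a randomly connected population of firing-rate neurons, correlations between weights and delays displace the onset of oscillations. We determine how far they can displace it. Let $\theta$ be the membrane time constant, and let the delays lie in $[\tau_s,\tau]$, with $\tau=\tau_s+a$. When weights of both signs are allowed, the supremum $G^*$ of the gains at which the stationary state can be linearly stable is such that $1+G^*$ is within a factor $4$ of $(1+\theta/\tau_s)2^{\tau/\tau_s}$, for all values of the parameters. If stability is also required at every higher noise level, the supremum is equivalent to $4/(\nu\tau_s)^2$ as $\tau_s\to0$ with $a,\theta$ fixed, where $\nu$ is the first positive root of $\nu\tan(\nu a/2)=1/\theta$. For purely inhibitory networks we reach half of the exponent in the first law, and the order $\tau_s^{-2}$ in the second. Finally, for the distance law of an interval, exponentially decaying connection probabilities first lose stability at a gain $O(\tau_s^{-1})$, whereas a small-world profile is globally stable up to a gain of order $\tau_s^{-2}$.
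\end{abstract}

\section*{Introduction}

A population of neurons that inhibit one another with a delay tends to oscillate when the inhibition is strong. The delay has two parts: a synaptic latency $\tau_s$ common to all connections, and a conduction time that grows with the distance between cells. Since distance also determines which cells are connected, weights and delays are correlated.

Qui\~ninao and Touboul~\cite{QT}, building on~\cite{T}, derived the mean-field limit of such networks. In the firing-rate model, they observed that weights independent of the delays act on the limit only through their mean, while correlated weights change its bifurcations. They computed Hopf curves for the connection probabilities $e^{-\beta r}$, where $r$ is the distance, and proposed the study of other architectures. This leads to the question treated here: among \emph{all} joint laws of weights and delays, how large can the inhibitory gain be before the stationary state loses stability?

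It is well known that spreading the delays can stabilize a feedback loop~\cite{An,At}. The sharp comparison theorem in this area concerns the opposite extreme: Bernard and Crauste~\cite{B,BC} proved that the loop is stable whenever it is stable with a single delay of the same mean. Bernard~\cite[Section 4]{B} asked for a counterpart on the most stable distribution, and noted that the mean delay cannot provide one, because some distributions are stable at every gain. Those distributions charge arbitrarily small delays, which synaptic latency forbids.

The closest results that we know are on polynomials, and correspond to loops without membrane dynamics. For a discrete-time loop with delays $1,\dots,n$, Dmitrishin, Khamitova, Korenovskyi and Stokolos~\cite[Lemma 1, Theorem 2]{DKKS} found the extremal gains $2^n-1$ and, when all smaller gains must also be stable, $\cot^2(\pi/(2n+2))$. The second value comes from the polynomials of Suffridge~\cite{S}. For delays $m,\dots,n$, an inequality of Qazi~\cite{Q} replaces $2^n$ by $2^{n/m}$.

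We treat both problems for the neuronal equation, in which the delays form a continuum and the membrane has its own time constant. To our knowledge, neither the resulting upper bounds nor the matching constructions were known. Our first upper bound adapts the Schwarz lemma argument used for lacunary polynomials. For the second, we follow the usual reading of a gain margin as a problem of mapping into a slit plane~\cite{KT}, and we introduce a symmetrization of the characteristic function that preserves the latency. The matching construction joins a leaky, continuous analogue of Suffridge's profile to a layer of connections at the scale $\tau_s$.

Section~\ref{sec:set} defines the extremal problems and Section~\ref{sec:main} states their solutions. Section~\ref{sec:app} compares exponential and small-world connectivities. The proofs are in Section~\ref{sec:proofs}, except for one construction given in Appendix~\ref{app}.

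\section{Setting of the problem}\label{sec:set}

We consider the one-population firing-rate network of~\cite[Section 3]{QT}:
\[
dX^i_t=\Big(-\frac{X^i_t}{\theta}+\frac1N\sum_{j=1}^NJ_{ij}S(X^j_{t-\tau_{ij}})\Big)dt+\lambda\,dW^i_t,
\qquad S(x)=\frac1{\sqrt{2\pi}}\int_0^xe^{-s^2/2}ds .
\]
The pairs $(J_{ij},\tau_{ij})$ are independent with a common law $\Lambda$. The weights are bounded, and the delays lie in $[\tau_s,\tau]$, where $\tau_s>0$ and $a=\tau-\tau_s>0$. By~\cite[Theorem 3]{QT}, the limit as $N\to\infty$ is
\begin{equation}\label{eq:MF}
dX_t=\Big(-\frac{X_t}{\theta}+\int J\,\EE[S(X_{t-s})]\,\Lambda(dJ,ds)\Big)dt+\lambda\,dW_t .
\end{equation}
This equation has the stationary state $\mathcal N(0,v^*)$, with $v^*=\lambda^2\theta/2$. Put $\kappa=1/\theta$ and $\sigma=(2\pi(1+v^*))^{-1/2}$. The \emph{kernel} and the \emph{gain} of the network are
\[
k(ds)=-\sigma\int_{J\in\mathbb R}J\,\Lambda(dJ,ds),\qquad G=\theta\,k([\tau_s,\tau])=-\sigma\theta\,\EE[J_{ij}].
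\]
The gain depends on $\Lambda$ only through the mean weight. The correlation between weights and delays shapes the kernel.

A hat denotes the Laplace transform. The characteristic exponents governing the mean near the stationary state are the zeros of $Q$, where
\[
Q(\xi)=\xi+\kappa+\hat k(\xi),\qquad F(\xi)=\frac{Q(\xi)}{\xi+\kappa},\qquad F(0)=1+G .
\]

From now on, a kernel is any finite real measure on $[\tau_s,\tau]$. We call it
\begin{itemize}
\item \emph{stable} if $Q$ has no zero in $\Re\xi\ge0$;
\item \emph{robustly stable} if $tk$ is stable for every $t\in(0,1]$, or equivalently if $F$ omits $(-\infty,0]$ on $\Re\xi\ge0$;
\item \emph{inhibitory} if $k\ge0$.
\end{itemize}
Increasing $\lambda$ multiplies $k$ by a factor that runs through $(0,1]$. Robust stability therefore means stability at the given noise level and at all higher ones. When $G>0$, zero is never an exponent of $tk$, so it also means that the gain is below the first Hopf threshold.

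We write $G^*$ for the supremum of the gains of stable kernels, and $H^*$ for that of robustly stable kernels. The corresponding suprema over inhibitory kernels are $G^*_\inh\le G^*$ and $H^*_\inh\le H^*$.

\section{Main results}\label{sec:main}

These four quantities do not change if the law of the delays is prescribed and only the connections are chosen.

\begin{prop}\label{prop:real}
Let the delay be $\tau_s+r$, where the distance $r$ has a density $q$ that is continuous and positive on $[0,a)$. For every stable kernel $k$, there is a network with these delays and with weights in a set $\{-\bar J,0,\bar J\}$ whose kernel is stable and has the same gain. The same holds for robust stability. If $k$ is inhibitory, the weights can be taken in $\{-\bar J,0\}$.
\end{prop}

\subsection{Stability at one noise level}

\begin{theo}[Exponential law]\label{th:exp}
For all $\theta>0$ and $0<\tau_s<\tau$, with $\rho=\tau/\tau_s$,
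\[
\frac14\,2^{\rho}\le\frac{1+G^*}{1+\theta/\tau_s}\le4\cdot2^{\rho}
\qquad\text{and}\qquad
\frac{1+G^*_\inh}{1+\theta/\tau_s}\ge\frac{2^{\rho/2}}{3\rho}.
\]
\end{theo}

\subsection{Stability at all higher noise levels}

For $T>0$, let $\nu(T)$ be the unique root in $(0,\pi/T)$ of $\nu\tan(\nu T/2)=\kappa$.

\begin{theo}[Quadratic law]\label{th:quad}
For all $\theta>0$ and $0<\tau_s<\tau$,
\begin{equation}\label{eq:quad}
1+H^*\le\Big(1+\frac{2}{\tau_s\,\nu(\tau+\tau_s)}\Big)^2 .
\end{equation}
For fixed $a$ and $\theta$,
\[
\lim_{\tau_s\to0}\tau_s^2H^*=\frac4{\nu(a)^2}
\qquad\text{and}\qquad
\liminf_{\tau_s\to0}\tau_s^2H^*_\inh\ge\frac{\cos1}{\nu(a)^2}.
\]
\end{theo}

The constant $4/\nu(a)^2$ is equivalent to $2a\theta$ when $\theta/a\to\infty$, and to $4a^2/\pi^2$ when $\theta/a\to0$.

\begin{rem}\label{rem:fast}
Neither the base $2$ nor the constant $4$ of the quadratic law can be lowered for inhibitory networks uniformly in $\theta$. Indeed, for fixed delays and $n=\lceil\rho\rceil-1$, we show below that
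\[
\liminf_{\theta\to0}\,(1+G^*_\inh)\ge2^n,\qquad
\liminf_{\theta\to0}H^*_\inh\ge\cot^2\frac{\pi}{2n+2}.
\]
The last expression and the limit of the bound~\eqref{eq:quad} are both equivalent to $4\rho^2/\pi^2$ as $\rho\to\infty$.
\end{rem}

\section{Application: exponential and small-world connectivities}\label{sec:app}

As in~\cite{QT}, take the distance law $q(r)=\frac2a(1-\frac ra)$ of an interval of length $a$. Give a pair at distance $r$ a fixed inhibitory weight with probability $b(r)$, and the weight $0$ otherwise. The kernel at the delay $\tau_s+r$ then has a density proportional to $b(r)(1-r/a)$.

\begin{theo}\label{th:app}
\begin{enumerate}
\item[(i)] There is an absolute constant $C$ such that, if $b(r)=e^{-\beta r}$ with $\beta\ge0$ and the kernel is robustly stable, then $G\le C(\tau+\theta)/\tau_s$.
\item[(ii)] Let $\tau_s\le\min(\theta,a/20)$ and $b(r)=\frac15+\frac45e^{-r/\tau_s}$. If $0<G\le a\theta/(40\tau_s^2)$, then the kernel is robustly stable. Moreover, for every square integrable initial condition, the solution of~\eqref{eq:MF} converges in law to $\mathcal N(0,v^*)$ as $t\to\infty$.
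\end{enumerate}
\end{theo}

The case $\beta=0$ of (i) covers all weights independent of the delays. The profile in (ii) combines a dense neighborhood with uniform shortcuts, as in the small-world graphs of~\cite{NW}. Each ingredient alone falls under (i). Together they reach the best possible order $\tau_s^{-2}$.

These results can be read in the coordinates of the Hopf diagrams of~\cite{QT}. Fix $a$ and $\theta$, and consider the supremum of the latencies $\tau_s$ at which a gain at least $G$ can be sustained. As $G\to\infty$, inverting the bounds gives:
\begin{center}
\begin{tabular}{lll}
\hline
architectures & requirement & largest latency\\
\hline
$b(r)=e^{-\beta r}$, any $\beta$ & robustly stable & $O(1/G)$\\
inhibitory & robustly stable & of exact order $G^{-1/2}$\\
all & robustly stable & $(2+o(1))/(\nu(a)\sqrt G)$\\
inhibitory & stable & of exact order $1/\log G$\\
all & stable & $(1+o(1))\,a/\log_2G$\\
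\hline
\end{tabular}
\end{center}

\section{Proofs}\label{sec:proofs}

We write $h=\tau_s$. Since $F\to1$ at infinity in $\Re\xi\ge0$, its values there, together with $1$, form a compact set. Stability and robust stability therefore persist under uniformly small changes of $F$.

\begin{proof}[Proof of Proposition~\ref{prop:real}]
Divide $[h,\tau]$ into $n$ equal cells, and spread the $k$-mass of each cell uniformly over its left half. The resulting kernel $k_n$ has the same gain, and is nonnegative if $k$ is. The transforms $\hat k_n$ are uniformly bounded on $\Re\xi\ge0$ and converge locally uniformly to $\hat k$. Hence $F_n\to F$ uniformly there, and $k_n$ has the required stability for large $n$.

The density of $k_n$ is bounded and vanishes near $\tau$. For $\bar J$ large, we can thus connect a pair at distance $r$ with probability $|k_n(h+r)|/(\sigma\bar Jq(r))$ and weight $-\bar J\operatorname{sign}k_n(h+r)$.
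\end{proof}

\subsection{Two inequalities in the half-plane}

We use the Phragm\'en--Lindel\"of principle in the following form: a bounded holomorphic function on $\Re\xi>0$ whose modulus has upper limit at most $1$ at each point of the imaginary axis is bounded by $1$. The first lemma expresses that no delay exceeds $\tau$. The second will express that no delay is shorter than $h$.

\begin{lem}\label{lem:refl}
If $k$ is stable, then for $\Re\xi\ge0$,
\[
|Q(-\xi)|\le e^{\tau\Re\xi}|Q(\xi)|\qquad\text{and}\qquad\Re\frac{Q'(\xi)}{Q(\xi)}\ge-\frac\tau2 .
\]
\end{lem}

\begin{proof}
Fix $x\ge0$. On $\Re\xi\ge0$ we have $|e^{-\tau\xi}Q(x-\xi)|\le C(1+|\xi|)$ and, by stability, $|Q(x+\xi)|\ge c(1+|\xi|)$ with $c>0$. The quotient of these two functions is thus bounded. It has modulus $1$ on the imaginary axis because $k$ is real. Therefore
\[
|Q(x-\xi)|\le e^{\tau\Re\xi}|Q(x+\xi)| .
\]
The choice $x=0$ gives the first claim. The choice $\xi=\varepsilon+i\omega$ gives $|Q(x-\varepsilon+i\omega)|\le e^{\tau\varepsilon}|Q(x+\varepsilon+i\omega)|$. Taking logarithms and letting $\varepsilon\downarrow0$ gives the second.
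\end{proof}

\begin{lem}\label{lem:gap}
Let $m$ be holomorphic with $\Re m\ge0$ on $\Re\xi>0$, and real on the real axis. Suppose that $m(\xi)=c+O(e^{-h\Re\xi})$ uniformly as $\Re\xi\to\infty$, with $c>0$. Then
\[
c\tanh(hy/2)\le m(y)\le c\coth(hy/2)\qquad(y>0).
\]
\end{lem}

\begin{proof}
The function $s=(m-c)/(m+c)$ is bounded by $1$, and $e^{h\xi}s(\xi)$ is bounded. Hence $|s(y)|\le e^{-hy}$, which is the claim.
\end{proof}

\subsection{The exponential law}

\begin{proof}[Proof of Theorem~\ref{th:exp}]
\emph{Upper bound.} Let $k$ be stable, put $c=\tau/2+h$, and define
\[
m(\xi)=\Big(\frac\tau2+\frac{Q'(\xi)}{Q(\xi)}\Big)+\Big(h-\int_0^he^{-(\xi+\kappa)s}ds\Big)
=c+\frac{F'(\xi)}{F(\xi)}+\frac{e^{-h(\xi+\kappa)}}{\xi+\kappa}.
\]
Both brackets have nonnegative real part, the first by Lemma~\ref{lem:refl}. Since $\hat k$ and its derivative are $O(e^{-h\Re\xi})$, Lemma~\ref{lem:gap} applies and gives
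\[
-\frac{F'(y)}{F(y)}\le\frac{2c}{1+e^{hy}}+\frac{e^{-h(y+\kappa)}}{y+\kappa}.
\]
The function $F$ is positive on $[0,\infty)$ and tends to $1$. Integrating, and using $e^{-x}\le1/(1+x)$, we get
\[
\log(1+G)\le\frac{2c}h\log2+\int_{\kappa h}^\infty\frac{dx}{x(1+x)}
=(\rho+2)\log2+\log\Big(1+\frac\theta h\Big).
\]

\emph{Doubling the gain.} The kernel $k_0=h^{-1}\delta_h$ has gain $\theta/h$, and it is stable. Indeed, a zero of $Q_0$ with $\Re\xi\ge0$ would satisfy $|\Im\xi|\le1/h$, whence $\Re e^{-h\xi}>0$ and $\Re Q_0(\xi)>0$.

Let $\varphi_j$ be probability densities of bounded variation, supported in intervals $[h,L_j]$. With derivatives taken as measures, set
\begin{equation}\label{eq:rec}
k_{j+1}=k_j+\varphi_j'+\kappa\varphi_j+k_j*\varphi_j,
\qquad\text{so that}\qquad Q_{j+1}=(1+\hat\varphi_j)Q_j .
\end{equation}
We have $\hat\varphi_j(0)=1$, and $|\hat\varphi_j|<1$ elsewhere in $\Re\xi\ge0$. Thus $Q_n$ has no zero in $\Re\xi\ge0$, the measure $k_n$ is supported in $[h,h+\sum_{j<n}L_j]$, and its gain satisfies $1+G=(1+\theta/h)2^n$.

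\emph{Weights of both signs.} Take $n=\lceil\rho\rceil-2\ge0$ and $\varphi_j$ uniform on $[h,h+\varepsilon]$. As $(n+1)h<\tau$, the support fits in $[h,\tau]$ for small $\varepsilon$. Moreover $2^n\ge2^\rho/4$.

\emph{Inhibitory weights.} Put $c_j=1+j/2$. Let $\varphi_j$ be equal to a constant $\gamma_j$ on $[h,2h]$ and decrease linearly to $0$ on $I_j=[2h,2h+h/c_j]$. Normalization gives $\gamma_j\ge2/(3h)$, and
\[
\varphi_j'=\gamma_j\delta_h-\frac{\gamma_jc_j}h\mathbf 1_{I_j}.
\]
Suppose that $k_j\ge(c_j/h)\delta_h$, as is the case for $j=0$. Then $k_j*\varphi_j$ is nonnegative, and at least $\gamma_jc_j/h$ on $[2h,3h]\supset I_j$. So~\eqref{eq:rec} gives $k_{j+1}\ge k_j+\gamma_j\delta_h\ge(c_{j+1}/h)\delta_h$. All the $k_j$ are therefore nonnegative.

Finally, $\sum_{j<n}L_j\le2h(n+\log(n+1))$. This is at most $a$ for
$n=\max(0,\lfloor(\rho-1)/2-\log\rho\rfloor)$, because $n+1\le\rho$. For this choice, $2^n\ge2^{(\rho-3)/2}\rho^{-\log2}\ge2^{\rho/2}/(3\rho)$.
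\end{proof}

\subsection{The quadratic law: upper bound}

\begin{proof}[Proof of~\eqref{eq:quad}]
Let $k$ be robustly stable. Put $T=\tau+h$ and $\nu=\nu(T)$, and define the even meromorphic function
\[
R(\xi)=\frac{P(\xi)}{D(\xi)}
=\frac{Q(\xi)e^{T\xi/2}+Q(-\xi)e^{-T\xi/2}}{(\kappa+\xi)e^{T\xi/2}+(\kappa-\xi)e^{-T\xi/2}} .
\]
Then $R(0)=1+G>0$. Comparing the moduli of its two terms shows that $D$ has only imaginary zeros. Since $D(i\omega)=2\kappa\cos(T\omega/2)-2\omega\sin(T\omega/2)$, those nearest to the origin are $\pm i\nu$.

\emph{Step 1: a bound on $R(y)$.} For $c\ge0$, the function $Q_c=Q+c(\xi+\kappa)$ is $1+c$ times the characteristic function of the stable kernel $k/(1+c)$. By Lemma~\ref{lem:refl} and $T>\tau$,
\[
P(\xi)+cD(\xi)=Q_c(\xi)e^{T\xi/2}+Q_c(-\xi)e^{-T\xi/2}\ne0\qquad(\Re\xi>0).
\]
So $R$ omits $(-\infty,0]$ on $\Re\xi>0$, and its principal square root has positive real part. The reflection $s\mapsto T-s$ preserves $[h,\tau]$, whence
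\[
R(\xi)-1=\frac{\hat k(\xi)+e^{-T\xi}\hat k(-\xi)}{\kappa+\xi+(\kappa-\xi)e^{-T\xi}}=O(e^{-h\Re\xi})\qquad(\Re\xi\to\infty).
\]
Lemma~\ref{lem:gap}, applied to $\sqrt R$, yields
\begin{equation}\label{eq:R1}
R(y)\le\coth^2(hy/2)\le1+\frac4{h^2y^2}\qquad(y>0).
\end{equation}

\emph{Step 2: from $R(y)$ to $R(0)$.} Write $R(\xi)=\tilde R(\xi^2)$, with $\tilde R$ meromorphic in the plane and real on the real axis. By Step 1, the principal logarithm of $\tilde R$ is holomorphic in the upper half-plane, with imaginary part in $(-\pi,\pi)$. The boundary value of this imaginary part is $0$ on $(0,\infty)$. At $-t<0$ it is $-\pi\eta(t)$, where $\eta(t)\in\{-1,0,1\}$ is constant between consecutive zeros or poles of $\tilde R$, and vanishes for small $t$.

When one passes above a zero from right to left, the argument increases, so $\eta$ decreases. There is no pole with $t<\nu^2$. Hence $\eta\le0$ on $(0,\nu^2)$, and $\eta\le1$ everywhere. The Schwarz integral formula gives
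\begin{equation}\label{eq:R2}
\log\frac{R(0)}{R(y)}=\int_0^\infty\Big(\frac1t-\frac1{t+y^2}\Big)\eta(t)\,dt\le\log\Big(1+\frac{y^2}{\nu^2}\Big).
\end{equation}
Combining~\eqref{eq:R1} and~\eqref{eq:R2} at $y^2=2\nu/h$ proves~\eqref{eq:quad}.
\end{proof}

\subsection{The quadratic law: construction}

We first build the part of the kernel that lives at the scale $a$.

\begin{lem}\label{lem:prof}
Let $\nu=\nu(a)$ and $\alpha=\nu a/2$. On $[0,a]$ define
\[
g(r)=\frac{1}{2\alpha+\sin2\alpha}\Big(\frac{x\cos(\alpha-x)}{\cos\alpha}+\sin x\Big),\qquad x=\nu(a-r).
\]
Then $g\ge0$, and $f(\xi)=\hat g(\xi)/(\xi+\kappa)$ satisfies
\[
f(0)=\nu^{-2},\qquad\Im f(i\omega)\le0\ \ (\omega>0),\qquad\omega^2f(i\omega)\to-1\ \ (\omega\to\infty).
\]
\end{lem}

\begin{proof}
We have $g\ge0$ because $0\le x\le2\alpha<\pi$. Put
\[
a'=a+\frac{2\kappa}{\kappa^2+\nu^2}=\frac{2\alpha+\sin2\alpha}{\nu},\qquad
\Theta(\xi)=e^{-a\xi}\frac{\kappa-\xi}{\kappa+\xi},
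\]
where we used $\kappa=\nu\tan\alpha$. We claim that
\begin{equation}\label{eq:f}
f(\xi)=\frac1{\nu^2+\xi^2}-\frac2{a'}\,\frac{\xi\,(1+\Theta(\xi))}{(\nu^2+\xi^2)^2}.
\end{equation}
Since $\Theta(\pm i\nu)=-1$ and $\Theta'(\pm i\nu)=a'$, the right-hand side has removable singularities at $\pm i\nu$. Its product with $\xi+\kappa$ is thus an entire function of the form $R_1+e^{-a\xi}R_2$, with $R_1,R_2$ rational and vanishing at infinity. For $r>a$, the inverse Laplace transform of this product is the sum of the residues of $e^{r\xi}(R_1+e^{-a\xi}R_2)$, which is zero. For $r<a$, it is the inverse transform of $R_1$, namely $\ell'+\kappa\ell$ with $\ell(r)=(1-r/a')\sin(\nu r)/\nu$. Now
\[
\nu a'(\ell'+\kappa\ell)=(x+\sin2\alpha)\frac{\cos(\alpha-x)}{\cos\alpha}-\sin(2\alpha-x)=\nu a'g ,
\]
which proves~\eqref{eq:f}. The three properties follow, because $|\Theta(i\omega)|=1$ and
\[
\Im f(i\omega)=-\frac{2\omega\,(1+\Re\Theta(i\omega))}{a'(\nu^2-\omega^2)^2}.\qedhere
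\]
\end{proof}

The layer at the scale $h$ is described by a number $A>0$ and a real measure $\mu$ on $[0,\infty)$. We call $(A,\mu)$ \emph{admissible} if $\int(1+s)\,d|\mu|(s)<\infty$, if $\hat\mu(0)>A$, and if
\[
F_\infty(\zeta)=1+e^{-\zeta}\Big(\frac A{\zeta^2}+\frac{\hat\mu(\zeta)}\zeta\Big)
\]
satisfies $F_\infty(ix)\notin(-\infty,0]$ for all $x>0$.

\begin{lem}\label{lem:glue}
If $(A,\mu)$ is admissible, then $\liminf_{h\to0}h^2H^*\ge A/\nu(a)^2$ for fixed $a,\theta$. If moreover $\mu\ge0$, the same holds for $H^*_\inh$.
\end{lem}

\begin{proof}
Fix $\varepsilon\in(0,1)$. Put $g_\varepsilon(r)=(1-\varepsilon)g(r)+\varepsilon(1-r/a)$ on $[0,a]$, and $f_\varepsilon=\hat g_\varepsilon/(\xi+\kappa)$. The transform of $1-r/a$ at $i\omega$ is
\begin{equation}\label{eq:tent}
\frac{1-\cos a\omega}{a\omega^2}-\frac i\omega\Big(1-\frac{\sin a\omega}{a\omega}\Big).
\end{equation}
With Lemma~\ref{lem:prof}, this shows that $\omega^2f_\varepsilon(i\omega)\to-1$, and that $p(\omega)=-\Im f_\varepsilon(i\omega)/\omega$ is bounded below by a positive constant on each bounded subset of $(0,\infty)$.

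Let $\mu_h$ be the restriction of $\mu$ to $[0,a/h]$. Define a kernel on $[h,h+a]$ by
\[
\hat k(\xi)=e^{-h\xi}\big(Ah^{-2}\hat g_\varepsilon(\xi)+h^{-1}\hat\mu_h(h\xi)\big).
\]
It is inhibitory if $\mu\ge0$, and its gain is $Af_\varepsilon(0)h^{-2}+O(h^{-1})$. Since $f_\varepsilon(0)\to\nu(a)^{-2}$ as $\varepsilon\to0$, it suffices to prove that $k$ is robustly stable for small $h$. With $x=h\omega$ and $n_h(x)=e^{-ix}\hat\mu_h(ix)$,
\[
F(i\omega)=1+\frac A{h^2}e^{-ix}f_\varepsilon(i\omega)+\frac{n_h(x)}{h(\kappa+i\omega)} .
\]

\emph{Low frequencies.} Choose $M$ with $A<M<\hat\mu(0)$. The functions $n_h$ are Lipschitz uniformly in $h$, and $n_h(0)$ is real and tends to $\hat\mu(0)$. Hence there is $x_0\in(0,1]$ such that $\omega\Re n_h(x)-\kappa\Im n_h(x)\ge M\omega$ for $0<x\le x_0$ and all small $h$. In this range,
\[
\frac h\omega\Im F(i\omega)\le-\frac{A\cos1}{h}\,p(\omega)+\Big(A|f_\varepsilon(i\omega)|-\frac M{\kappa^2+\omega^2}\Big).
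\]
The bracket does not depend on $h$. It is bounded, and it is negative for $\omega$ beyond some $\Omega$, because $M>A$. For $\omega\le\Omega$, the first term dominates when $h$ is small. So $\Im F(i\omega)<0$ for $0<x\le x_0$.

\emph{High frequencies.} As $h\to0$, $F(ix/h)\to F_\infty(ix)$ uniformly for $x\ge x_0$. The limiting values, together with $1$, form a compact set disjoint from $(-\infty,0]$.

\emph{Conclusion.} For small $h$ we also have $F(0)>0$. By conjugation, $F$ then omits $(-\infty,0]$ on the whole imaginary axis, and it tends to $1$ at infinity. For each $c\ge0$, the boundary curve of $F+c$ has winding number zero about the origin. By the argument principle, $F+c$ has no zero in $\Re\xi\ge0$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th:quad}]
For $0<t<1$, take $A=t\cos1$ and $\mu=(t\sin1)\delta_0$. Then $\hat\mu(0)>A$, and
\[
1-F_\infty(ix)=t\,x^{-2}e^{-ix}(\cos1+ix\sin1).
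\]
For $x\ge1$ this number has modulus less than $1$. For $0<x<1$, its argument $\arctan(x\tan1)-x$ lies in $(0,\pi/2)$, by strict concavity of the arctangent. The pair is thus admissible, and letting $t\to1$ gives the bound on $H^*_\inh$.

Appendix~\ref{app} provides admissible pairs with $A$ arbitrarily close to $4$. Together with~\eqref{eq:quad} and the continuity of $\nu$, this gives the limit of $h^2H^*$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:fast}]
Let $\varphi$ be uniform on $[h,\tau/n]$. Let $p$ be a polynomial of degree at most $n$, with nonnegative coefficients and $p(0)=0$. Then $\hat k=\kappa\,p(\hat\varphi)$ defines an inhibitory kernel of gain $p(1)$. Since $\hat\varphi$ vanishes at infinity, $F=1+p(\hat\varphi)/(1+\theta\xi)$ tends to $1+p(\hat\varphi)$ uniformly on $\Re\xi\ge0$ as $\theta\to0$.

The first claim follows with $p(z)=(1+z)^n-1$. The second follows from~\cite[Theorem 2 and its proof]{DKKS}: for each positive $G<\cot^2(\pi/(2n+2))$, there is such a polynomial with $p(1)=G$ for which $1+p$ omits $(-\infty,0]$ on the closed unit disc.
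\end{proof}

\subsection{The two connectivity profiles}

\begin{proof}[Proof of Theorem~\ref{th:app}(i)]
Let $e(Z)=(1-e^{-Z})/Z$ and
\[
E(Z)=\int_0^1e^{-Zr}(1-r)\,dr=\frac{1-e(Z)}Z .
\]
For $\Re Z\ge0$ and $Z\ne0$ we have $|e(Z)|<1$ and $|e(Z)|\le2/|Z|$. Consequently $(1+|Z|)|E(Z)|$ lies between two positive absolute constants, and $|\arg(1-e(Z))|\le\min(\pi/2,\pi/|Z|)$. We may assume $G>0$. With $Z=a(\beta+i\omega)$,
\[
F(i\omega)-1=\frac{G\,e^{-ih\omega}}{1+i\theta\omega}\,\frac{E(Z)}{E(a\beta)} .
\]
The phase lag of this number is
\[
\vartheta(\omega)=h\omega+\arctan(\theta\omega)+\arg Z-\arg(1-e(Z)).
\]
It is continuous and tends to $0$ as $\omega\downarrow0$. With $\beta'=\beta+\pi/a$, it satisfies
\[
\vartheta(\omega)\ge h\omega-\frac\pi2,\qquad\vartheta(\omega)\ge\pi+h\omega-\frac{\kappa+\beta'}\omega .
\]
Hence $\vartheta(\omega)=\pi$ at some $\omega$ with $\omega\le3\pi/(2h)$ and $\omega^2\le(\kappa+\beta')/h$. Robust stability forces $|F(i\omega)-1|<1$ there. Since $1/\beta'\le a$,
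\[
G\le C(1+\theta\omega)\Big(1+\frac\omega{\beta'}\Big)
\le C\Big(1+\frac{3\pi(\theta+a)}{2h}+\frac{a+\theta}h\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:app}(ii)]
We use a multiplier of Zames and Falb~\cite{ZF}, and give the argument in full.

\emph{Frequency inequality.} The kernel at $h+r$ has density
\[
c\,h^{-2}\Big(\frac1{20}+\frac15e^{-r/h}\Big)\Big(1-\frac ra\Big),
\]
with $0<c\le1$, because $c=1$ gives a gain above $a\theta/(40h^2)$. Put $n=a/h\ge20$, $x=h\omega>0$ and $V(z)=1/z-(1-e^{-nz})/(nz^2)$. Then
\[
h\hat k(i\omega)=c\,e^{-ix}\Big(\frac{V(ix)}{20}+\frac{V(1+ix)}5\Big).
\]
On the one hand,
\[
\Re\big[(1-ix)e^{-ix}V(1+ix)\big]\ge\cos(x+2\arctan x)-\frac2n\ge\frac9{10}-\frac92x^2 .
\]
On the other hand, by~\eqref{eq:tent}, $\Re[(1-ix)e^{-ix}V(ix)]$ equals
\[
\frac{1-\cos nx}{nx^2}(\cos x-x\sin x)-\Big(1-\frac{\sin nx}{nx}\Big)\Big(\frac{\sin x}x+\cos x\Big).
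\]
The first product is nonnegative for $x\le1/2$, and at least $-9/n$ for $x\ge1/2$. The second product is at most $8/3$. Since $\frac9{50}>\frac1{20}(\frac9{20}+\frac83)$, we obtain $\Re[(1-ix)h\hat k(i\omega)]\ge-\frac9{10}x^2$. Therefore, for all real $\omega$ and some $\delta>0$,
\begin{equation}\label{eq:PR}
\Re\frac{Q(i\omega)}{i\omega+1/h}\ge\frac{\kappa h+x^2/10}{1+x^2}\ge\delta .
\end{equation}
The function $Q(\xi)/(\xi+1/h)$ is bounded on $\Re\xi\ge0$, so its real part is at least $\delta$ there. As this holds for every $c\in(0,1]$, the kernel is robustly stable.

\emph{Equation for the mean.} Let $u(t)=\EE X_t$. Integrating~\eqref{eq:MF} gives
\[
X_t=u(t)+e^{-\kappa t}(X_0-u(0))+Z_t,\qquad Z_t\sim\mathcal N\big(0,v^*(1-e^{-2\kappa t})\big).
\]
It remains to show that $u(t)\to0$. Put $\Sigma(u)=\sigma^{-1}S(u/\sqrt{1+v^*})$, so that $\Sigma(0)=0$ and $0<\Sigma'\le1$. The mean of $S$ under $\mathcal N(u,v^*)$ is $\sigma\Sigma(u)$. Since $S$ is Lipschitz, $\EE S(X_t)=\sigma\Sigma(u(t))+O(e^{-\kappa t})$.

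Set $y=\Sigma(u)$ and $z=u-y$ for $t\ge0$, and $y=z=0$ for $t<0$. Then
\begin{equation}\label{eq:mean}
u'+\kappa u=-k*y+e_0,\qquad e_0\in L^2(0,\infty).
\end{equation}
Taking Laplace transforms and dividing by $\xi+1/h$, we find
\begin{equation}\label{eq:ZF}
z-\chi*z+\mathcal Qy=e_1\in L^2(0,\infty).
\end{equation}
Here $\chi(t)=(1/h-\kappa)e^{-t/h}$, $t\ge0$, is nonnegative with integral less than $1$, and $\mathcal Q$ is the causal convolution with symbol $Q(\xi)/(\xi+1/h)$.

\emph{Energy estimate.} A subscript $T$ denotes multiplication by $\mathbf 1_{[0,T]}$. Let $\Psi(u)=\int_0^u(v-\Sigma(v))\Sigma'(v)\,dv$. Since $v-\Sigma(v)$ and $\Sigma(v)$ are nondecreasing,
\[
\Psi(u_1)-\Psi(u_2)\ge(u_2-\Sigma(u_2))(\Sigma(u_1)-\Sigma(u_2)).
\]
Take $u_1=u_T(t)$ and $u_2=u_T(t-s)$, and integrate over $t\in\mathbb R$. This gives $\int y_T(t)z_T(t-s)\,dt\le\int y_Tz_T$. As $yz\ge0$, it follows that $\int y_T\,(z_T-\chi*z_T)\ge0$.

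Now multiply~\eqref{eq:ZF} by $y_T$ and integrate. Causality, Plancherel's identity and~\eqref{eq:PR} give $\delta\|y_T\|_2^2\le\|e_1\|_2\|y_T\|_2$ for every $T$. Thus $y\in L^2$. The right-hand side of~\eqref{eq:mean} is then in $L^2$, and so $u(t)\to0$.
\end{proof}

\section{Discussion}

\subsection{Role of the architecture}

A positive synaptic latency limits the inhibition that the stationary state can sustain, whatever the correlation between weights and delays. For small latencies, this limit lies far above the first Hopf threshold of exponential connectivities. The two laws describe different situations. A stable kernel with gain above $H^*$ loses stability at some \emph{higher} noise level, so the exponentially large gains of Theorem~\ref{th:exp} necessarily come with a noise-induced instability. By contrast, gains of order $\tau_s^{-2}$ are reached with global stability, by a connection probability that simply decreases with distance.

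\subsection{Perspectives}

We have not determined the exact constants for purely inhibitory networks at fixed $a$ and $\theta$. As $\tau_s\to0$, the limit points of $\rho^{-1}\log_2G^*_\inh$ lie in $[1/2,1]$, and those of $\nu(a)^2\tau_s^2H^*_\inh$ lie in $[\cos1,4]$. Nor do we know whether the stationary state can be globally attracting at gains much larger than $\tau_s^{-2}$. Finally, like the bifurcation analysis of~\cite{QT}, our results concern the limit equation~\eqref{eq:MF}. Finite networks over long times, and networks whose delays all derive from one set of cell positions, have further modes that this equation does not describe.

\appendix
\section{Admissible pairs with $A$ close to $4$}\label{app}

Let $\mathcal A$ be the algebra of Laplace transforms of measures $c\delta_0+\phi(s)\,ds$ on $[0,\infty)$ with $\int(1+s)^2|\phi(s)|\,ds<\infty$. By the weighted Paley--Wiener theorem of Gel'fand~\cite[Chapter 4]{GLS}, an element of $\mathcal A$ with $c\ne0$ and no zero in $\Re\zeta\ge0$ is invertible in $\mathcal A$.

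Fix $\delta>0$ and let $\psi(\zeta)=e^{-\zeta}/(1+\delta\zeta)$. This is the transform of a probability density with an exponential tail, and $|\psi(\zeta)|<1$ for $\Re\zeta\ge0$, $\zeta\neq0$. The function $W(\zeta)=(1-\psi(\zeta))(1+\zeta)/\zeta$ belongs to $\mathcal A$, has $c=1$, and has no zero in $\Re\zeta\ge0$. Hence
\[
U(\zeta)=\frac{4(1+\zeta)}{(1+\delta\zeta)W(\zeta)^2}\in\mathcal A .
\]
From $\psi(\zeta)=1-(1+\delta)\zeta+\frac12((1+\delta)^2+\delta^2)\zeta^2+O(\zeta^3)$, we get
\[
U(0)=\frac4{(1+\delta)^2},\qquad\frac{U'(0)}{U(0)}=\frac{\delta^2}{1+\delta}>0 .
\]

Set $A=U(0)$ and $\hat\mu=U+(U-A)/\zeta$. If $\phi$ is the density associated with $U$, then $(U-A)/\zeta$ is the transform of $-\int_s^\infty\phi$. So $\mu$ is a real measure with $\int(1+s)\,d|\mu|<\infty$, and $\hat\mu(0)=A+U'(0)>A$. Finally,
\[
F_\infty(\zeta)=1+e^{-\zeta}\frac{(1+\zeta)U(\zeta)}{\zeta^2}
=1+\frac{4\psi}{(1-\psi)^2}=\Big(\frac{1+\psi}{1-\psi}\Big)^2 .
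\]
At $\zeta=ix$ with $x>0$, this is the square of a number with positive real part, so it is not in $(-\infty,0]$. The pair $(A,\mu)$ is thus admissible, and $A\to4$ as $\delta\to0$.

\end{document}
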